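# On the Set Covering Polytope: Cuts with Small Coefficients Force a Small Nonideal Minor or a Delta

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Ng showed that the facets of the set covering polytope with coefficients in $\{0,1,2\}$ and right-hand side 2 can be lifted, on a suitable subset of the rows, from inequalities in three variables. We prove a relation between small coefficients and low dimension for every right-hand side. Let $A$ be a 0-1 matrix with $m$ rows and no delta (degenerate projective plane) minor. If some valid inequality $\alpha x\ge k$ with coefficients in $\{0,1,\dots,k\}$ cuts off a point of the linear relaxation, then $A$ has a minimally nonideal minor with $O(k^{10}\log^4 m)$ columns. Sequential lifting from that minor gives a facet of the set covering polyhedron that also cuts off a point of the relaxation, though not necessarily the same one. We also show that a minimally nonideal matrix with $n$ columns, other than a delta, has at least $\exp((n/300)^{1/3})$ rows and minimal covers in total. Both size bounds fail for deltas.

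## 1. Introduction

Let $A$ be a 0-1 matrix with $m$ rows, none of them zero, and with column set $N$, $|N|=n$. The set covering problem

$$\text{(SC)}\qquad \min\{cx \mid Ax\ge 1,\ x\in\{0,1\}^n\}$$

is usually approached by comparing the two polytopes

$$P_I(A):=\operatorname{conv}\{x\in\{0,1\}^n\mid Ax\ge1\},\qquad P(A):=\{x\mid Ax\ge 1,\ 0\le x\le 1\}.$$

The matrix $A$ is *ideal* if they coincide. For a positive integer $k$, a *cut of order $k$* is an inequality $\alpha x\ge k$, with $\alpha\in\{0,1,\dots,k\}^n$, that is valid for $P_I(A)$ and violated by some point of $P(A)$.

There are two classical ways of looking for cuts. The first is to bound the coefficients. Balas and Ng [5] described the valid inequalities of order 2, and Sánchez-García, Sobrón and Vitoriano [16] those of order 3. For fixed $k$, all inequalities of order $k$ are implied by an extended formulation of polynomial size; see [7, 12].

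The second way is to bound the dimension. One fixes most variables at 0 or 1, finds a cut for the remaining problem, called a *minor*, and lifts it. Balas and Ng [6] joined the two approaches for $k=2$, by showing that three variables suffice if one may also discard rows of $A$.

Discarding rows changes the relaxation, so this does not tell us whether a matrix that has a cut of small order has a small nonideal minor. There is one evident exception. For $t\ge3$, the *delta* $\Delta_t$ is the matrix whose rows have the supports

$$\{1,2\},\ \{1,3\},\ \dots,\ \{1,t\},\ \{2,3,\dots,t\}.$$

It has a cut of order 2, while all its proper minors are ideal. The smallest delta is the circulant $C_3^2$ on which [6] is built.

Our main result is that deltas are the only exception. If $A$ has a cut of order $k$ and no delta minor, then it has a nonideal minor with $O(k^{10}\log^4m)$ columns. Conversely, a nonideal minor with $c$ columns gives a cut of order at most $(c+1)/2$. For matrices without delta minors, the smallest order of a cut and the smallest size of a nonideal minor are therefore polynomially related, up to a polylogarithmic factor in $m$.

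The closest earlier result is due to Abdi and Lee [4]. It shows that a cut of order 2 forces a minor that is a delta or the blocker of an extended odd hole. Abdi, Cornuéjols and Lee [2] find such a minor in polynomial time. These minors can have as many columns as rows, so [4] gives no bound of our kind even for $k=2$.

Lehman [14] described the structure of minimally nonideal matrices, but his theorem does not bound their size in terms of a given cut. Examples and constructions are found in [10, 15, 18], and testing idealness is co-NP-complete [11]. Exponential lower bounds for a different class of objects, cube-ideal set systems, were obtained in [1].

We first recall how a minimally nonideal minor is lifted to a cut (Section 2). We then prove the main result (Section 3). Finally, we show that a minimally nonideal matrix other than a delta has $\exp(\Omega(n^{1/3}))$ rows and minimal covers in total (Section 4). Hence every nonideal matrix has a cut whose order is polylogarithmic in its number of rows and minimal covers.

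## 2. Inequalities from Minimally Nonideal Minors

This section collects known material in the form we need. We identify a row with its support. We write $\chi^S$ for the incidence vector of $S$, and $x(S)$ for $\sum_{j\in S}x_j$. We abbreviate $S\cup\{u\}$ and $S\setminus\{u\}$ to $S+u$ and $S-u$.

A *cover* is a subset of $N$ that meets every row. Define

$$Q(A):=\{x\ge0\mid Ax\ge1\},\qquad Q_I(A):=\operatorname{conv}\{\chi^R\mid R\text{ a cover}\}+\mathbf R^n_+ .$$

We call $Q_I(A)$ the *set covering polyhedron*. These two sets meet the unit cube in $P(A)$ and $P_I(A)$, and $A$ is ideal if and only if they are equal. An inequality $\alpha x\ge k$ with $\alpha\ge0$ is valid for $P(A)$ if and only if it is valid for $Q(A)$.

The *blocker* $b(A)$ is the matrix whose rows are the minimal covers of $A$. We set

$$Q^*(A):=Q(b(A))=\{z\ge0\mid z(R)\ge1\text{ for every cover }R\},$$

$$Q_I^*(A):=Q_I(b(A))=\operatorname{conv}\{\chi^C\mid C\text{ a row of }A\}+\mathbf R^n_+ .$$

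Let $N=K\cup Y\cup Z$ be a partition. The *minor* obtained by fixing the variables in $Y$ at 0 and those in $Z$ at 1 has column set $K$. Its rows are the minimal sets among the $C\cap K$, where $C$ ranges over the rows of $A$ disjoint from $Z$. A set $R\subseteq K$ covers this minor if and only if $R\cup Z$ covers $A$. A minor with no rows, or with an empty row, counts as ideal.

The following facts are standard; see [9].

(i) $A$ is ideal if and only if $Q^*(A)=Q^*_I(A)$.

(ii) A minor of a minor is a minor, and every minor of an ideal matrix is ideal.

(iii) The minors of $b(A)$ are the blockers of the minors of $A$, and $b(\Delta_t)=\Delta_t$.

(iv) A minor has no more rows and no more minimal covers than $A$.

A matrix in which no row contains another is *minimally nonideal* (mni) if it is nonideal and all its minors with fewer columns are ideal. By (i) and (iii), the blocker of an mni matrix is mni.

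**Theorem 2.1** (Lehman [14]; see also [9, 17]). *Let $A$ be an mni matrix with $n$ columns that is not a delta. Let $r$ be the minimum size of a row and $s$ the minimum size of a cover. Then $d:=rs-n\ge1$. There are exactly $n$ rows $C_1,\dots,C_n$ of size $r$ and exactly $n$ covers $T_1,\dots,T_n$ of size $s$. They can be numbered so that $|C_i\cap T_i|=d+1$, and $|C_i\cap T_j|=1$ for $i\ne j$.*

In particular $r,s\ge d+1\ge2$. The vectors $\chi^{T_i}$ are linearly independent, because the matrix of intersection numbers is nonsingular.

**Theorem 2.2.** *Let $A'$ be an mni minor of $A$, given by the partition $K,Y,Z$.*

*(a) If $A'$ is a delta, then $A$ has a cut of order 2.*

*(b) Otherwise, let $s$ be the minimum size of a cover of $A'$, and let $j_1,\dots,j_p$ be any ordering of $Y$. Put $\alpha_j=1$ on $K$, $\alpha_j=0$ on $Z$, and recursively*

$$\alpha_{j_\ell}:=s-\min\{\alpha(R)\mid R\subseteq K\cup Z\cup\{j_1,\dots,j_{\ell-1}\},\ R+j_\ell\text{ is a cover of }A\}.$$

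*Then $\alpha x\ge s$ is a cut of order $s$ and defines a facet of $Q_I(A)$. Moreover $2s-1\le|K|$, and*

$$\min\{\alpha x\mid x\in P(A)\}\le \frac{|K|}{|K|+1}\,s .$$

*Proof.* (a) Let $K=\{1,\dots,t\}$. Take three rows of $A$ that avoid $Z$ and meet $K$ in $\{1,2\}$, $\{1,3\}$ and $\{2,\dots,t\}$. Add the three inequalities, divide by 2 and round up. The result is the inequality that [5] associates with these rows. It has right-hand side 2, coefficients 1 on $K$, and coefficients 0 on $Z$. It is violated by the point of $P(A)$ that has $x_1=1-1/(t-1)$, is $1/(t-1)$ on the rest of $K$, is 0 on $Y$ and is 1 on $Z$.

(b) Apply Theorem 2.1 to $A'$. The choice $R=T_1\cup Z$ shows inductively that $\alpha_{j_\ell}\in\{0,\dots,s\}$. A cover disjoint from $Y$ has at least $s$ elements in $K$. Any other cover satisfies the inequality by the definition of the coefficient of its last element in $Y$.

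The following points of $Q_I(A)$ satisfy the inequality with equality:

- the vectors $\chi^{T_i\cup Z}$;
- the vectors $\chi^{T_1\cup Z}+e_j$, for $j\in Z$;
- for each $\ell$, the vector $\chi^{R+j_\ell}$, where $R$ attains the minimum above.

These are $n$ affinely independent points, so we have a facet.

The point that is $1/r$ on $K$, 0 on $Y$ and 1 on $Z$ belongs to $P(A)$. It has $\alpha x=|K|/r=s|K|/(|K|+d)$. Finally, $|K|=rs-d\ge r(s-1)+1\ge2s-1$. ‖

**Example 2.1.** Let $A$ have the columns $0,\dots,14$, and let its rows be all sets of 8 cyclically consecutive columns. Fix at 0 all variables outside $K=\{0,3,6,9,12\}$. The rows of this minor are the edges of a 5-cycle, so it is mni with $s=3$. Every $j\notin K$ forms a cover with one element of $K$. For every ordering, the lifted facet is

$$\sum_{j\in K}x_j+2\sum_{j\notin K}x_j\ge3 .$$

It cuts off the point $\frac12\chi^K$. ‖

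We will recognize deltas by the following result of Abdi, Cornuéjols and Pashkovich [3], stated here for covers.

**Lemma 2.3.** *Suppose $A$ has minimal covers $\{a,u\}$, $\{a,v\}$ and $R$, where $a,u,v$ are distinct and $R\cap\{a,u,v\}=\{u,v\}$. Then $A$ has a delta minor.*

*Proof.* Among the minors of $b(A)$ that have three rows of this form, choose one with the fewest columns. Its column set is $R+a$, since any other variable could be fixed at 1.

Let $j\in R\setminus\{u,v\}$. Fixing $j$ at 0 leaves $R-j$ as a row, so it must destroy the minimality of $\{a,u\}$ or $\{a,v\}$. No proper subset of $R$ is a row, so this happens only if $\{a,j\}$ is a row.

Thus $R$ and all the sets $\{a,j\}$, $j\in R$, are rows, and no further row is possible. The minor is a delta, and (iii) completes the proof. ‖

## 3. Cuts with Coefficients in $\{0,1,\dots,k\}$

For positive integers $k$ and $m$, define

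$$t(k,m):=\left\lceil 32k^3(k+1)^2\ln(4km)\right\rceil,\qquad L(k,m):=2\bigl(t(k,m)(1+\log_2m)+1\bigr)^2 .$$

**Theorem 3.1.** *If a 0-1 matrix $A$ with $m$ rows has a cut of order at most $k$, then it has a delta minor or a nonideal minor with at most $L(k,m)$ columns.*

For $k\le m$ we have $L(k,m)=O(k^{10}\log^4m)$. For $k>m$ a bound of this order is immediate, because the support of a fractional vertex of $Q(A)$ gives a nonideal minor with at most $m$ columns.

The next example shows that the theorem cannot be proved by restricting the given cut to a few columns.

**Example 3.1.** Let $A$ have $2r-1$ columns, $r\ge3$, and let its rows be all sets of $r$ cyclically consecutive columns. The inequality $x(N)\ge2$ is valid and cuts off $(1/r,\dots,1/r)$. For every column $j$ there are two rows whose sum is $x(N)+x_j\ge2$. So the inequality ceases to be a cut as soon as one variable is fixed at 0. If a variable is fixed at 1, what remains is an interval matrix, which is ideal.

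It follows that $A$ has no delta minor. It also follows that, for large $r$, the small minor of Theorem 3.1 has to come from a different inequality. For $r=8$, Example 2.1 exhibits one of order 3. ‖

The proof has two parts. We first show that if all small minors are ideal, then a small set of columns determines all the coefficients of a minimal valid inequality. We then show that a cut determined in this way forces a delta or a small nonideal minor.

Let $w\ge1$ be an integer vector, and let $k$ be the minimum of $w(R)$ over all covers $R$. Call a cover *tight* if its weight is $k$. A column $u$ is *linked* to a set $S\subseteq N$ if some tight cover $T$ satisfies $u\in T\subseteq S+u$. In that case $w_u=k-w(T-u)$ is determined by the coefficients on $S$. For $k=2$ and $|S|=3$, this is the situation in which [6, Corollary 3.7] obtains sequence independent lifting.

**Lemma 3.2.** *Let $A$ have at most $m$ rows, and let $w$ and $k$ be as above. Suppose that every column lies in a tight cover, and that every minor with at most $t:=t(k,m)$ columns is ideal. Then there is a set $S_0$ with $|S_0|\le t(1+\log_2n)$ to which every column is linked.*

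*Proof.* We claim that for every nonempty $U\subseteq N$ there is a set $S$ with $|S|<t$ such that at most $|U|/2$ elements of $U$ are not linked to $S$. A column linked to a set is linked to all its supersets. The lemma therefore follows by applying the claim repeatedly to the columns not yet linked, at most $1+\log_2 n$ times.

To prove the claim, choose a tight cover $T_u\ni u$ for each $u\in U$, and put

$$y:=\frac1{|U|}\sum_{u\in U}\chi^{T_u},\qquad \pi_j:=\frac{w_jy_j}{k}.$$

Then $y\in Q(A)$, and $\pi$ is a probability distribution on $N$ with

$$\pi_u\ge\frac1{k|U|}\qquad\text{for all }u\in U. \tag{3.1}$$

Draw columns $j_1,\dots,j_t$ independently from $\pi$. Let $J$ be the set of columns drawn, and define

$$\hat y:=\frac kt\sum_{i=1}^t\frac{e_{j_i}}{w_{j_i}},\qquad \varepsilon:=\frac1{4k(k+1)} .$$

The expectation of $\hat y$ is $y$. Each draw contributes exactly $k/t$ to $w\hat y$, so $w\hat y=k$.

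For a row $C$, the quantity $(t/k)\hat y(C)$ is a sum of independent variables with values in $[0,1]$, and its mean is at least $t/k$. By the Chernoff bound,

$$\Pr[\hat y(C)<1-\varepsilon]\le \exp\left(-\frac{\varepsilon^2t}{2k}\right)\le\frac1{4km}.$$

Hence, with probability at least $1-1/(4k)$,

$$\hat y/(1-\varepsilon)\in Q(A). \tag{3.2}$$

Suppose (3.2) holds. The minor obtained by fixing $N\setminus J$ at 0 is ideal. Therefore

$$\hat y\ge(1-\varepsilon)\sum_R\lambda_R\chi^R$$

for some convex combination of covers $R\subseteq J$. Let $\Lambda$ be the sum of the $\lambda_R$ over the covers that are not tight. Each of these covers has weight at least $k+1$. So $k=w\hat y\ge(1-\varepsilon)(k+\Lambda)$, which gives $(1-\varepsilon)\Lambda\le k\varepsilon$.

The columns that lie in a tight cover contained in $J$ thus contribute at least

$$k(1-\varepsilon)(1-\Lambda)\ge k\bigl(1-(k+1)\varepsilon\bigr)=k\left(1-\frac1{4k}\right)$$

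to $w\hat y$. Consequently there are at most $t/(4k)$ indices $i$ for which $j_i$ lies in no tight cover contained in $J$.

We finish with the leave-one-out argument familiar from random sampling in linear programming (cf. [8]). Call an index $i$ *bad* if $j_i$ is not linked to $\{j_\ell\mid\ell\ne i\}$. If $j_i$ lies in a tight cover contained in $J$, then $i$ is not bad. Allowing for the failure of (3.2), the expected fraction of bad indices is at most $1/(4k)+1/(4k)$.

By symmetry, index $t$ is bad with probability at most $1/(2k)$. So for some choice of $S=\{j_1,\dots,j_{t-1}\}$, the columns not linked to $S$ have total probability at most $1/(2k)$ under $\pi$. By (3.1), at most $|U|/2$ of them belong to $U$. ‖

The second part takes place in $Q^*(A)$, where a valid inequality $wx\ge k$ appears as the point $w/k$. We say that $z\in Q^*(A)$ is *anchored* at $S_0\subseteq N$ if, for every $u\in N\setminus S_0$, there is a set $X_u\subseteq S_0$ such that

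$$X_u+u\text{ is a cover},\qquad z(X_u)+z_u=1. \tag{3.3}$$

**Lemma 3.3.** *Suppose some point of $Q^*(A)\setminus Q^*_I(A)$ is anchored at a set $S_0$ with $|S_0|=D$. Then $A$ has a delta minor or a nonideal minor with at most $2(D+1)^2$ columns.*

*Proof.* Consider the minors of $A$ whose column set contains $S_0$ and which satisfy the hypothesis with this same $S_0$. Choose one with the fewest columns, and rename it $A$. It is nonideal by (i). We assume that it has no delta minor, and bound the size of $U:=N\setminus S_0$.

Fix the sets $X_u$. The equations (3.3) define a face of $Q^*(A)$ that is not contained in $Q^*_I(A)$. All recession directions of this face are nonnegative, so it has a vertex $z\notin Q^*_I(A)$. We establish two properties of $z$.

*(P1) $z_u>0$ for every $u\in U$.*

Suppose $z_u=0$, and let $A'$ be obtained by fixing $x_u$ at 1. If $R$ covers $A'$, then $R+u$ covers $A$, so $z(R)\ge1$. The restriction of $z$ to $N-u$ is therefore in $Q^*(A')$, and it is anchored at $S_0$. It is not in $Q^*_I(A')$, because the rows of $A'$ are rows of $A$. This contradicts the choice of $A$.

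*(P2) For every $u\in U$ there are rows $C^u_1,\dots,C^u_q$, with $q\le D+1$, and numbers $\lambda_i>0$ with sum 1, such that*

$$\sum_i\lambda_i\chi^{C^u_i}\le z\qquad\text{on }N-u. \tag{3.4}$$

*If $R$ is a cover with $u\notin R$ and $z(R)=1$, then each $C^u_i$ meets $R$ exactly once, and (3.4) holds with equality on $R$.*

Let $A'$ be obtained by fixing $x_u$ at 0. The restriction of $z$ lies in $Q^*(A')$ and is anchored at $S_0$. By the choice of $A$ it lies in $Q^*_I(A')$, which gives (3.4). The assertion about $R$ follows from

$$1\le\sum_i\lambda_i|C_i^u\cap R|\le z(R)=1.$$

In particular, each $\chi^{C^u_i}$ satisfies the equation in (3.3) for every $v\in U-u$. The restrictions of these vectors to $N-u$ therefore lie in an affine space of dimension $D$. By Carathéodory's theorem we may take $q\le D+1$. This proves (P2).

Decompositions like (3.4) also drive the proof of Lehman's theorem [17]. Here they are available only for the columns in $U$. We distinguish two cases.

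*Case 1: no cover $R$ with $z(R)=1$ contains $U$.*

Let $R$ be a cover with $z(R)=1$, and take $u\in U\setminus R$. By (P1) and (P2), every element of $R\cap U$ lies in some $C_i^u$, and each $C^u_i$ meets $R$ once. Hence $|R\cap U|\le D+1$.

The equations (3.3) are linearly independent. Since $z$ is a vertex, we can add $D$ further equations so that $z$ is the unique solution of the resulting system. Each added equation has the form $z(R)=1$ for a cover $R$, or $z_j=0$ for some $j\in S_0$. Together the added equations involve at most $D(D+1)$ elements of $U$.

Suppose some $u\in U$ occurs in none of them. After the equation (3.3) for $u$ is dropped, the rest of the system determines $z$ on $N-u$. By (P2), $\chi^{C^u_1}$ satisfies these remaining equations, so it equals $z$ on $N-u$. Then $z_u=1-z(X_u)$ is a positive integer. Thus $z\ge\chi^{C_1^u}$, contrary to $z\notin Q^*_I(A)$.

We conclude that $|N|\le D+D(D+1)$.

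*Case 2: some cover $R$ with $z(R)=1$ contains $U$.*

For $u\in U$, (P1) and (3.4) give

$$\sum_i\lambda_i|C^u_i\cap(R-u)|\le1-z_u<1 .$$

So one of the rows $C_i^u$, which we call $E_u$, misses $R-u$. Since $R$ is a cover, and by (P2) applied to the covers $X_v+v$,

$$E_u\cap R=\{u\},\qquad |E_u\cap X_v|=1\quad\text{for all }v\in U-u. \tag{3.5}$$

Partition $U$ into $U_0$, $U_1$ and $U_2$, according as $|E_u\cap X_u|$ is 0, 1 or at least 2.

For $u\in U_0$, the vector $\chi^{E_u}$ satisfies all the equations (3.3), which define an affine space of dimension $D$. These vectors are linearly independent, since their restrictions to $U$ are distinct unit vectors. Hence $|U_0|\le D+1$.

To each $u\in U_2$ assign a two-element subset of $E_u\cap X_u$. If distinct $u$ and $v$ received the same subset, we would have $|E_u\cap X_v|\ge2$, contrary to (3.5). Hence $|U_2|\le\binom D2$.

Suppose $U_1$ is nonempty, and fix $u_0\in U_1$. For $u\in U_1-u_0$, let $a(u)$ be the element of $E_u\cap X_u$. By (P1) and (P2), there is an index $i(u)\le D+1$ with $u\in C^{u_0}_{i(u)}$. That row meets $X_u+u$ exactly once, so it misses $X_u$.

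We claim that the pairs $(a(u),i(u))$ are distinct. Suppose that $u\ne v$ both have the pair $(a,i)$. Then $a\in X_u\cap X_v$. By (3.5), both $E_u$ and $E_v$ meet $X_u\cup X_v$ exactly in $a$. Fix the variables of $W:=(X_u\cup X_v)-a$ at 1. The three rows $E_u$, $E_v$ and $C_i^{u_0}$ avoid $W$, so every cover of the resulting minor meets each of them.

The sets $\{a,u\}$ and $\{a,v\}$ cover this minor. They are minimal covers, because

$$a\notin C^{u_0}_i,\qquad u\notin E_v,\qquad v\notin E_u .$$

The set $R\setminus W$ also covers the minor. By (3.5), any minimal cover inside it contains $u$ and $v$, and does not contain $a$. Lemma 2.3 now gives a delta minor, a contradiction.

The claim yields $|U_1|\le1+D(D+1)$. Altogether,

$$|N|\le D+(D+1)+\binom D2+1+D(D+1)\le2(D+1)^2 .\quad ‖$$

*Proof of Theorem 3.1.* Among all pairs consisting of a minor $A'$ of $A$ and a cut $wx\ge k'$ for $A'$ with $k'\le k$, choose one in which $A'$ has the fewest columns. Subject to this, let the sum of the coefficients of $w$ be minimum. Let $\bar x$ be a vertex of $Q(A')$ with $w\bar x<k'$. The choice has three consequences.

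First, $w\ge1$. A variable with coefficient 0 could be fixed at 1, and the inequality would remain a cut.

Second, $A'$ has at most $m$ columns. A variable with $\bar x_j=0$ could be fixed at 0, so $\bar x>0$. A vertex of $Q(A')$ has at most $m$ positive components.

Third, every column lies in a cover of weight exactly $k'$. Otherwise its coefficient could be lowered by 1.

If $A'$ has a nonideal minor with at most $t(k',m)$ columns, we are done. Otherwise Lemma 3.2 gives a set $S_0$ to which all columns are linked, with

$$|S_0|\le t(k,m)(1+\log_2m).$$

The point $z:=w/k'$ belongs to $Q^*(A')$ and is anchored at $S_0$. Every point $z'\in Q^*_I(A')$ satisfies $z'\bar x\ge1$, whereas $z\bar x<1$. So $z\notin Q^*_I(A')$, and Lemma 3.3 completes the proof. ‖

For a nonideal matrix $A$, let $k(A)$ be the smallest order of a cut, and let $c(A)$ be the smallest number of columns of a nonideal minor.

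**Corollary 3.4.** *Let $A$ be nonideal, with $m$ rows and no delta minor, and put $L:=L(k(A),m)$. Then*

$$2k(A)-1\le c(A)\le L .$$

*Furthermore, $Q_I(A)$ has a facet $\alpha x\ge s$ that is obtained by sequential lifting from at most $L$ variables, and some $x\in P(A)$ satisfies $\alpha x\le sL/(L+1)$.*

*Proof.* A nonideal minor with the fewest columns is mni. Apply Theorems 3.1 and 2.2(b). ‖

The last assertion does not depend on the depth of the original cut. In Example 3.1 the cut of order 2 has relative depth about $1/m$. The corollary gives a facet of relative depth $\Omega(1/\log^4m)$.

Theorem 3.1 can also be read as saying that local idealness has global consequences. Let $Q^{(p)}(A)$ denote the $p$-th Chvátal closure of $Q(A)$.

**Corollary 3.5.** *Suppose $A$ has $m$ rows and no delta minor, and every minor with at most $L(k,m)$ columns is ideal. Then $A$ has no cut of order at most $k$, and for every $p\ge0$,*

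$$(1+1/k)^p\,Q(A)\subseteq Q^{(p)}(A).$$

*Proof.* The first statement is Theorem 3.1. For the second we use induction on $p$ and the scaling argument of Bienstock and Zuckerberg [7].

Let $\alpha x\ge\gamma$ be valid for $Q^{(p-1)}(A)$, with $\alpha$ integral. Then $\alpha\ge0$, and we may assume $\gamma>0$. Let $y\in Q(A)$.

If $\gamma\le k$, lower all coefficients larger than $\lceil\gamma\rceil$ to that value. With right-hand side $\lceil\gamma\rceil$, the resulting inequality is valid for $P_I(A)$ and is not a cut. Hence $\alpha y\ge\lceil\gamma\rceil$.

If $\gamma>k$, the induction hypothesis gives $(1+1/k)^p\alpha y\ge(1+1/k)\gamma\ge\lceil\gamma\rceil$. ‖

**Example 3.2.** Three families show that the delta alternative and the dependence on both $k$ and $m$ are needed in Theorem 3.1.

(a) The delta $\Delta_t$ has $m=t$, $k(A)=2$ and $c(A)=t$.

(b) Let the rows of $A$ be the edges of a cycle of odd length $n\ge5$. This matrix is mni, so $m=c(A)=n$. Every cut has all its coefficients positive, since otherwise it would be a cut for a proper minor. As $x(N)\ge n/2$ on $P(A)$, we get $k(A)=(n+1)/2$. So the lower bound in Corollary 3.4 is attained.

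(c) The blocker of the matrix in (b) is mni and has a cover of size 2. It has $k(A)=2$ and $c(A)=n\ge\log_2m$. So for $k=2$ the bound must grow at least logarithmically with $m$. ‖

## 4. The Size of Minimally Nonideal Matrices

Theorem 3.1 produces one small mni minor. We now bound the size of every mni minor other than a delta. Let $\beta(A)$ be the number of minimal covers of $A$, and put $h(A):=m+\beta(A)$.

**Theorem 4.1.** *Let $A$ be an $m\times n$ mni matrix that is not a delta. Let $r$ and $s$ be as in Theorem 2.1, and let $h=h(A)$. Then*

$$n\le200\,s^2\ln(2s)\ln m, \tag{4.1}$$

$$\max\{r,s\}\le200\ln^2h,\qquad n\le300\ln^3h. \tag{4.2}$$

Deltas must again be excluded, since $h(\Delta_t)=2t$.

The proof uses the fact that only $n$ rows have the minimum size. A random set of columns of suitable density contains few of them, so it must meet some cover in unexpectedly few elements. One cover can serve in this way only for a small fraction of the sets.

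**Lemma 4.2.** *Under the assumptions of Theorem 4.1,*

$$\ln\beta(A)\ge\frac{s}{200\,r\ln(2r)},\qquad \ln m\ge\frac{r}{200\,s\ln(2s)} .$$

*Proof.* The second inequality is the first one applied to $b(A)$, so we prove the first.

For $V\subseteq N$, let $e(V)$ be the number of rows of size $r$ contained in $V$, and put

$$\Phi(V):=\frac{|V|+e(V)}{r+1}.$$

We claim that for every $V$ there is a minimal cover $R$ with

$$|R\cap V|\le\Phi(V). \tag{4.3}$$

Suppose $V\ne N$, and fix the variables outside $V$ at 1. Give every column of $V$ the value $1/(r+1)$. For each row of size $r$ inside $V$, add another $1/(r+1)$ to one of its columns. This is a fractional cover of the minor, of total value $\Phi(V)$. The minor is ideal, so it has a cover $R_0$ with $|R_0|\le\Phi(V)$. Any minimal cover of $A$ inside $R_0\cup(N\setminus V)$ satisfies (4.3).

For $V=N$ we need $s\le2n/(r+1)$. This holds because $2n-s(r+1)=s(r-1)-2d\ge0$. The claim is proved.

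Now put each column into $V$ independently with probability $q:=(2r)^{-1/(r-1)}$. Since $n<rs$ and $rq^{r-1}=1/2$,

$$\mathbf E\,\Phi(V)=\frac{nq+nq^r}{r+1}\le as,\qquad\text{where } a:=q-\frac{q}{2(r+1)} .$$

Every cover has at least $s$ elements. For $\theta\ge0$, summing over the minimal covers and using (4.3) and Jensen's inequality, we obtain

$$\beta(A)\,(1-q+qe^{-\theta})^s\ \ge\ \mathbf E\sum_Re^{-\theta|R\cap V|}\ \ge\ \mathbf E\,e^{-\theta\Phi(V)}\ \ge\ e^{-\theta as}.$$

Choose $\theta$ so that $e^{-\theta}=a(1-q)/(q(1-a))$. This gives

$$\frac{\ln\beta(A)}s\ \ge\ a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}\ =\ \int_a^q\frac{\xi-a}{\xi(1-\xi)}\,d\xi\ \ge\ \frac{(q-a)^2}{2q(1-a)}\ =\ \frac{q}{8(r+1)^2(1-a)} .$$

Since $r\ge2$, we have $q\ge1/4$, $r+1\le3r/2$ and $1-q\le\ln(2r)/(r-1)$. Hence

$$(r+1)(1-a)\le3\ln(2r)+\tfrac12\le4\ln(2r),$$

and therefore $\ln\beta(A)\ge s/(192\,r\ln(2r))$. ‖

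Lemma 4.2 says little when $r$ and $s$ are close to each other. For that range we use a biased form of an inequality of Fredman and Khachiyan [13].

**Lemma 4.3.** *If all rows of $A$ have at least $r$ elements and all covers have at least $s$ elements, then for $0<\rho<1$,*

$$\max\{\rho^r,(1-\rho)^s\}\ge1/h(A).$$

*Proof.* Put each column into a set $V$ independently with probability $\rho$. Either $V$ contains a row, or $N\setminus V$ contains a minimal cover. Hence $m\rho^r+\beta(A)(1-\rho)^s\ge1$. ‖

*Proof of Theorem 4.1.* Inequality (4.1) follows from $n<rs$ and the second inequality of Lemma 4.2.

The statements in (4.2) are unchanged when $A$ is replaced by $b(A)$, so assume $r\le s$. Write $\ell:=\ln h$. Lemma 4.3 with $\rho=1/2$ gives $r\le\log_2h\le3\ell/2$.

If $s<6\ell^2$, the bound on $s$ holds. Otherwise take $\rho:=2\ell/s$, so that $\rho\le1/(3\ell)\le1/(2r)$. Then $(1-\rho)^s\le e^{-2\ell}<1/h$. By Lemma 4.3,

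$$(2r)^{-r}\ge\rho^r\ge1/h,$$

that is, $r\ln(2r)\le\ell$. Lemma 4.2 now yields $s\le200\,r\ln(2r)\ln\beta(A)\le200\ell^2$.

In both cases $n<rs\le300\ell^3$. ‖

**Corollary 4.4.** *Every nonideal matrix $A$ has a cut of order at most $200\ln^2h(A)$. Every mni minor of $A$ other than a delta has at most $300\ln^3h(A)$ columns. Sequential lifting from such a minor gives a facet of $Q_I(A)$ that is a cut of order at most $200\ln^2h(A)$.*

*Proof.* By (iv), $h$ does not increase when we pass to a minor. Apply Theorems 4.1 and 2.2. ‖

The odd cycles of Example 3.2(b) have $h(A)\le n+2^n$. They show that neither bound in Corollary 4.4 can be replaced by $o(\ln h(A))$.

Cornuéjols and Novick [10] showed that, apart from the odd cycles, only finitely many circulants with consecutive ones are mni. Inequality (4.1) gives a finiteness statement for a much wider class, once the size of a minimum cover is fixed. Recall that the *VC-dimension* of $A$ is the largest size of a column set on which the rows induce all subsets.

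**Corollary 4.5.** *For fixed $v$ and $s$, there are only finitely many mni matrices, other than deltas, with VC-dimension at most $v$ and minimum cover size $s$.*

*Proof.* By the Sauer–Shelah lemma, $m\le(n+1)^v$. Then (4.1) gives $n\le200\,vs^2\ln(2s)\ln(n+1)$, which bounds $n$. ‖

We do not claim that the exponents in Theorems 3.1 and 4.1 are best possible. Also, the facet of Corollary 3.4 may have a larger right-hand side than the cut from which we started. We do not know whether, in the absence of delta minors, that right-hand side can be bounded by a function of $k$ alone.

## References

[1] A. Abdi, G. Cornuéjols, D. Dadush and M. Dalirrooyfard, "Lower Bounds for Cube-Ideal Set-Systems." Preprint, 2025.

[2] A. Abdi, G. Cornuéjols and D. Lee, "Intersecting Restrictions in Clutters." *Combinatorica, 40,* 2020, 605-623.

[3] A. Abdi, G. Cornuéjols and K. Pashkovich, "Ideal Clutters That Do Not Pack." *Mathematics of Operations Research, 43,* 2018, 533-553.

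[4] A. Abdi and D. Lee, "Deltas, Extended Odd Holes and Their Blockers." *Journal of Combinatorial Theory B, 136,* 2019, 193-203.

[5] E. Balas and S. M. Ng, "On the Set Covering Polytope: I. All the Facets with Coefficients in {0,1,2}." *Mathematical Programming, 43,* 1989, 57-69.

[6] E. Balas and S. M. Ng, "On the Set Covering Polytope: II. Lifting the Facets with Coefficients in {0,1,2}." *Mathematical Programming, 45,* 1989, 1-20.

[7] D. Bienstock and M. Zuckerberg, "Approximate Fixed-Rank Closures of Covering Problems." *Mathematical Programming, 105,* 2006, 9-27.

[8] K. L. Clarkson, "Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small." *Journal of the ACM, 42,* 1995, 488-499.

[9] G. Cornuéjols, *Combinatorial Optimization: Packing and Covering.* SIAM, 2001.

[10] G. Cornuéjols and B. Novick, "Ideal 0,1 Matrices." *Journal of Combinatorial Theory B, 60,* 1994, 145-157.

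[11] G. Ding, L. Feng and W. Zang, "The Complexity of Recognizing Linear Systems with Certain Integrality Properties." *Mathematical Programming, 114,* 2008, 321-334.

[12] S. Fiorini, T. Huynh and S. Weltge, "Strengthening Convex Relaxations of 0/1-Sets Using Boolean Formulas." *Mathematical Programming, 190,* 2021, 467-482.

[13] M. L. Fredman and L. Khachiyan, "On the Complexity of Dualization of Monotone Disjunctive Normal Forms." *Journal of Algorithms, 21,* 1996, 618-628.

[14] A. Lehman, "The Width-Length Inequality and Degenerate Projective Planes." W. Cook and P. D. Seymour (editors), *Polyhedral Combinatorics,* DIMACS Series 1, 1990, 101-105.

[15] D. Mayhew, I. Pivotto and G. Royle, "Structure of Cubic Lehman Matrices." arXiv:1805.07576.

[16] M. Sánchez-García, M. I. Sobrón and B. Vitoriano, "On the Set Covering Polytope: Facets with Coefficients in {0,1,2,3}." *Annals of Operations Research, 81,* 1998, 343-356.

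[17] P. D. Seymour, "On Lehman's Width-Length Characterization." W. Cook and P. D. Seymour (editors), *Polyhedral Combinatorics,* DIMACS Series 1, 1990, 107-117.

[18] J. Wang, "A New Infinite Family of Minimally Nonideal Matrices." *Journal of Combinatorial Theory A, 118,* 2011, 365-372.
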